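\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newcommand{\mk}{\textsc{miniKanren}}
\newcommand{\sembr}[1]{\llbracket{#1}\rrbracket}
\newcommand{\code}[1]{\ulcorner{#1}\urcorner}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fresh}{\mathbf{fresh}\;}
\newcommand{\rel}[1]{\mathtt{#1}^o}

\title{A Local-Global Characterization of Refutationally Complete Relational Constraint Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Refutationally Complete Relational Constraint Solvers}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We characterize the constraint domains that can be implemented in \mk{} so that every unsolvable conjunction of constraints fails finitely, when both the program and the (computable) representation of data may be chosen freely. In the core language this is possible exactly when every unsolvable conjunction can be refuted, effectively, by a finite coloring of the domain. For libraries of relations run under fair conjunction, disequality extends the colorings with names that can be compared for equality, and no other built-in constraint that is checked in isolation adds anything more. Ramsey theory then gives impossibility results that hold for all representations. For example, no core definition of addition terminates on the query $x+x=x$. We also derive a dichotomy: integer addition together with finitely many Presburger-definable relations has such a library if and only if each of the relations is a finite union of cosets.
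\end{abstract}

\section{Introduction}

A relational program is meant to be run with any of its arguments unknown. Rozplokhas, Vyatkin and Boulytchev~\cite{RVB} proved that the interleaving search of \mk{} finds every answer to every query. Their theorem leaves aside the queries that have no answers, and on these the search often runs forever. A program that always reports the absence of answers is called \emph{refutationally complete}~\cite{Byrd}. This property and the disequality constraint are both listed as future work in~\cite{RVB}.

Programmers pursue refutational completeness by rewriting relations, by changing the representation of data~\cite{Arith}, and by evaluating conjuncts in a better order~\cite{DivTest,Fair}. When all this fails, they build a constraint solver into the language. Sanna, Byrd and Amin~\cite{chrKanren} motivate a recent extension of this kind by remarking that such solvers are hard or impossible to write relationally. To our knowledge there has been no criterion for telling the hard cases from the impossible ones, other than undecidability.

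In this paper, we give an exact criterion. We consider a countable domain with finitely many recursively enumerable relations, and queries that are conjunctions of these relations applied to variables and constants. The program and a computable representation of the domain by terms are arbitrary. First, we show that a refutationally complete implementation in core \mk{} exists if and only if the domain satisfies an effective \emph{local-global principle}: every unsolvable query is already unsolvable modulo some finite coloring of the domain. The model case is that of linear equations, which are solvable in integers whenever they are solvable modulo every number. Second, we find the corresponding principle for libraries that use disequality and fair conjunction. It stays the same when we add any built-in constraints that are checked one at a time.

The criterion turns questions about termination into questions of Ramsey theory. By Schur's theorem, the query $\rel{plus}\,x\,x\,x$ diverges for every core definition of addition, whatever the representation of numbers and the order of evaluation. The order on $\N$, addition on $\N$ and list concatenation have no refutationally complete libraries even with disequality, although their constraint problems are decidable. Addition on $\Z$ does have one, and we determine which Presburger-definable relations can be added to it.

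\section{The Language}
\label{language}

We use the language of~\cite{RVB}, extended with built-in constraints. We fix a finite set of constructors that contains $\mathtt{Nil}$ and $\mathtt{Cons}$, and write $\D$ for the set of ground terms. Lists are written in brackets, and the \emph{numeral} for $n$ is the list of $n$ copies of $\mathtt{Nil}$. A \emph{pattern} is a tuple of terms; it is \emph{linear} if no variable occurs in it twice. The goals are
\[
g \;::=\; t_1\equiv t_2 \;\mid\; K(\bar t) \;\mid\; g\wedge g \;\mid\; g\vee g \;\mid\; \fresh x\,.\,g \;\mid\; R^o\,\bar t .
\]
A program is a finite set of definitions $R^o=\lambda\,\bar x\,.\,g$. Its least model gives each symbol $R^o$ of arity $k$ a denotation $\sembr{R^o}\subseteq\D^k$. A \emph{core} program has no goals of the form $K(\bar t)$. In other programs, $K$ ranges over constraints of the following kind.

\begin{definition}
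A \emph{passive constraint} is a relation $K\subseteq\D^k$ together with a decidable set of $k$-tuples of terms, called \emph{violations}, which is closed under substitution and disjoint from $K$.
\end{definition}

Disequality $t_1\not\equiv t_2$ is passive: it is violated when its arguments are identical. So is $\rel{absent}$, which is violated when its first argument is a subterm of the second. Solvers that draw conclusions from several constraints together are not covered by this definition.

A \emph{store} is a finite set of unifications and constraints. A \emph{witness} for a store is a substitution that solves all its unifications and turns none of its constraints into a violation. A store is \emph{alive} if it has a witness, and \emph{dead} otherwise. Since violations are closed under substitution, the most general unifier (MGU) of a live store is a witness. Every store that is satisfiable in $\D$ is alive. The converse holds when the only constraints are disequalities, by the independence of disequations over an infinite Herbrand universe~\cite{LMM}.

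\section{Finite Failure}
\label{failure}

In this section we describe finite failure in a way that does not depend on the order of evaluation.

The nodes of a \emph{search tree} for $g$ are pairs of a live store and a list of goals, and the root is $(\varnothing;g)$. A node with an empty list is a \emph{success}. In any other node one goal is selected and reduced:
\begin{itemize}
\item a unification or a constraint is moved to the store, and there is no child if the store dies;
\item a conjunction is replaced by its two conjuncts;
\item a disjunction gives two children, one for each disjunct;
\item $\fresh x\,.\,g'$ is replaced by $g'$ with a new variable for $x$;
\item a call is replaced by the instantiated body of its definition.
\end{itemize}
The \emph{leftmost} tree always selects the first goal. A tree is \emph{fair} if no goal stays unselected forever on an infinite path. A tree is \emph{failed} if it is finite and has no success, and $g$ \emph{fails finitely} if it has a failed tree.

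By the \emph{trace} of a goal we mean its sequence of transitions in the interleaving semantics of~\cite{RVB}. In the presence of constraints we use the same rules with stores in place of substitutions.

\begin{lemma}
\label{lem:trace}
The trace of a goal is finite iff its leftmost tree is finite. In this case the answers in the trace correspond to the successes of the tree.
\end{lemma}

\begin{proof}
A state of~\cite{RVB} is built from leaves $\langle g,\sigma,n\rangle$ by the operations $s_1\oplus s_2$ and $s\otimes g$. To each leaf assign the node $(\sigma;g,g_1,\dots,g_l)$, where $g_1,\dots,g_l$ are the goals of its $\otimes$-ancestors, innermost first. By inspection of the rules, a transition replaces one of these nodes by its children in the leftmost tree and keeps the others. A child that is a success is emitted as an answer. The terminal state is reached exactly when no nodes remain. \qed
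\end{proof}

Next, unfold the calls in $g$ to nesting depth $n$, replace the remaining calls by truth, and give each $\mathbf{fresh}$ its own new \emph{local} variable. Distributing conjunctions over disjunctions produces finitely many stores, the \emph{$n$-branches} of $g$. Every solution of $g$ extends to a solution of one of them. The following lemma is a form of the theorem of Lassez and Maher~\cite{LM}.

\begin{lemma}
\label{lem:branches}
The following are equivalent: (1) $g$ fails finitely; (2) for some $n$, all $n$-branches of $g$ are dead; (3) every fair tree for $g$ is failed.
\end{lemma}

\begin{proof}
Assume (1), and let $n$ exceed the height of a failed tree. An $n$-branch prescribes a choice at each disjunction, and so determines a path in the tree. The path ends when a store dies. Up to renaming, this store is contained in the branch, so the branch is dead.

Assume (2). On a path to a success, and on an infinite path of a fair tree, every goal is eventually selected. Some store on such a path would contain a whole $n$-branch, which is impossible. Thus (3) follows by K\"onig's lemma. Finally, (3) implies (1) because fair trees exist. \qed
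\end{proof}

In particular, finite failure is recursively enumerable (r.e.), and a goal that fails finitely has no solutions.

\section{Constraint Domains and Their Views}
\label{domains}

A \emph{domain} $\A=(A;R_1,\dots,R_s)$ consists of a countably infinite set, identified with $\N$ by a fixed effective numbering, and finitely many r.e.\ relations of positive arity. An \emph{instance} is a nonempty conjunction of atoms $R(\bar x)$, where each argument is a variable or an element of $A$. It is \emph{solvable} if some assignment of elements to the variables makes all its atoms true.

A \emph{representation} is a computable injection $e:A\to\D$. Given $e$, an instance $I$ can be passed to a program in two ways. The goal $g_I$ is obtained by replacing each $R$ with $R^o$ and each element $a$ with $e(a)$. The term $\code I$ is the list of the atoms of $I$, where $R_i(\bar x)$ is written as a list of the numeral for $i$ and the arguments, again with $e(a)$ for $a$. In both cases the variables of $I$ become logic variables.

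\begin{definition}
A \emph{library} for $\A$ is a representation $e$ and a program with $\sembr{R^o}=e(R)$ for each relation $R$ of $\A$. It is \emph{complete} if $g_I$ fails finitely for every unsolvable~$I$.

A \emph{solver} for $\A$ is a representation and a program in which $\sembr{\rel{solve}}$ consists of the terms $\code I$ for the true variable-free instances $I$. It is \emph{complete} if, for every unsolvable $I$, the trace of $\rel{solve}\,\code I$ is finite and has no answers.
\end{definition}

Here ``complete'' is short for ``refutationally complete''. By Lemma~\ref{lem:branches}, a complete library works under any fair conjunction. A complete solver works under the unmodified semantics of~\cite{RVB}, but it receives all the constraints in one call.

We now turn to conditions that do not mention programs. Consider the instance
\[
x+x=y\;\wedge\; y+1=z\;\wedge\; w+w=z
\]
over the integers. To see that it is unsolvable, it is enough to know the parity of each number. Parity is a finite amount of information about an element. We also allow information that can only be compared for equality.

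\begin{definition}
A \emph{view} of $\A$ is a map $h:A\to F\times\N^r$ with $F$ finite. A \emph{point} of $F\times\N^r$ consists of a \emph{color} and $r$ \emph{names}. The view is \emph{finite} if $r=0$. The \emph{type} of a tuple of points records their colors and which of all their names are equal.

A \emph{table} for $h$ assigns to each relation $R$ a set $T_R$ of types that contains the type of $h(\bar a)$ for every $\bar a\in R$. The view and the table \emph{refute} an instance $I$ if there is no assignment $\nu$ of points to its variables such that the type of $\nu(\bar x)$ is in $T_R$ for every atom $R(\bar x)$ of $I$. Here $\nu(a)=h(a)$ for elements $a$. The view alone \emph{refutes} $I$ if it does so with its least table.
\end{definition}

Only unsolvable instances can be refuted. A table is a finite object, and it is decidable whether a given computable view and table refute a given instance. A view need not be a congruence in any sense.

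Call an assignment of \emph{elements} to the variables of $I$ \emph{$h$-plausible} if, for every atom $R(\bar x)$, the image under $h$ of its arguments has the same type as $h(\bar a)$ for some $\bar a\in R$. If such an assignment exists, then $h$ does not refute $I$. For finite views the converse holds as well, since every color in the least table is the color of some element.

\section{Equivalence of Programs and Views}
\label{equivalence}

We can now state the main result. We say that $\A$ is \emph{effectively refuted} by objects of some kind if an algorithm enumerates the unsolvable instances, each together with an object of that kind which refutes it. A view is then given by $F$, $r$ and a program computing $h$.

\begin{theorem}[Characterization]
\label{thm:main}
A domain has
\begin{enumerate}
\item a complete core solver iff it is effectively refuted by finite views;
\item a complete core library iff it is effectively refuted by finite views with tables;
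\item a complete library with disequality iff it is effectively refuted by views with tables, iff it has a complete library with some passive constraints;
\item a complete solver with disequality iff the solvability of instances is decidable.
\end{enumerate}
\end{theorem}

The two directions are proved in the next two subsections.

\subsection{From Programs to Views}

This direction follows from a more general statement. It concerns a single instance, it allows the program to accept extra tuples, and it does not require the representation to be injective or computable.

\begin{theorem}[Locality of finite failure]
\label{thm:local}
Let $e:A\to\D$ be any map, and take a program with passive constraints such that $e(R)\subseteq\sembr{R^o}$ for each relation $R$ of $\A$. If $g_I$ fails finitely, then some view and table refute $I$. For a core program the view is finite. If $e$ is computable, the view and the table can be computed from $I$ and the program.
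\end{theorem}

A finite computation inspects constructors only to a bounded depth, so we would like to color a term by its top part. This is not enough, because unification compares subterms of any size and can fail by the occurs check. We handle the occurs check by parity bits, an idea also used by Hobby~\cite{Hobby}.

A \emph{path} is a word over $\{1,\dots,k\}$, where $k$ is the largest arity of a constructor. We write $t|_u$ for the subterm of $t$ at path $u$, if there is one. For a nonempty path $v$, let $\lambda_v(t)$ be the parity of the largest $i$ such that $t|_{v^i}$ exists. Then
\begin{equation}
\label{eq:parity}
\lambda_v(t)\ne\lambda_v(t|_v)\quad\text{whenever $t|_v$ exists.}
\end{equation}

Fix a depth $d$. A \emph{plain sketch} $b$ assigns an \emph{entry} $b(u)$ to each path $u$ of length at most $d$. An entry is either $\bot$, or a constructor together with one bit for each nonempty path $v$ of length at most $d$. We require that if $b(u)$ and $b(uv)$ both differ from $\bot$, then their $v$-bits differ. In a \emph{named sketch} each entry also carries a natural number. Thus plain sketches form a finite set $F$, and named sketches form a set $F\times\N^r$.

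The sketch $\eta_d(t)$ of a ground term has at $u$ the root constructor of $t|_u$ and the bits $\lambda_v(t|_u)$. In the named version it also has the G\"odel number of $t|_u$. If $t|_u$ does not exist, the entry is $\bot$, with number $0$. By~\eqref{eq:parity} this is indeed a sketch.

A tuple of sketches $\bar b$ \emph{weakly fits} a pattern $\bar p$ of depth at most $d$ if
\begin{itemize}
\item whenever $p_i$ has a constructor at $u$, the entry $b_i(u)$ has that constructor;
\item whenever $p_i|_u$ and $p_j|_v$ are the same variable, $b_i(u)=b_j(v)$.
\end{itemize}
It \emph{fits} $\bar p$ if in the second clause we also have $b_i(uw)=b_j(vw)$ for all $w$ with $|uw|,|vw|\le d$. Both properties depend only on the type of $\bar b$. If $\bar t$ is a ground instance of $\bar p$, then $\eta_d(\bar t)$ fits $\bar p$. Conversely, if the named sketches $\eta_d(\bar t)$ weakly fit $\bar p$, then $\bar t$ is an instance of $\bar p$.

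\begin{lemma}[Gluing]
\label{lem:gluing}
Consider equations $\bar x_j\equiv\bar p_j$, $1\le j\le m$, where the $\bar x_j$ are tuples of variables, and the patterns $\bar p_j$ share no variables with each other or with any $\bar x_i$. The following holds for all sufficiently large $d$, for plain and for named sketches. If $\nu$ assigns sketches to variables so that $\nu(\bar x_j)$ fits $\bar p_j$ for all $j$, then the equations have an MGU $\theta$, and $\nu(\bar x_j)$ weakly fits $\bar x_j\theta$ for all $j$.
\end{lemma}

The proof follows a run of unification inside the sketches. It is given in Appendix~\ref{app:gluing}.

\begin{proof}[of Theorem~\ref{thm:local}]
By Lemma~\ref{lem:branches}, choose $n$ such that all $n$-branches of $g_I$ are dead. For each $R$, take distinct variables $\bar y$ and consider those $n$-branches $\pi$ of $R^o\,\bar y$ whose unifications are solvable. Let $\bar p_\pi$ be the image of $\bar y$ under their MGU. Write $\pi[\bar q]$ for the result of substituting $\bar q$ for $\bar y$ in $\pi$, with the local variables renamed apart.

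Our view is $h=\eta_d\circ e$ for a large $d$. We use plain sketches for a core program and named ones otherwise. Let $T_R$ consist of the types of the tuples $\bar b$ for which there is a branch $\pi$ as above such that
\begin{enumerate}
\item[(a)] $\bar b$ fits $\bar p_\pi$, and
\item[(b)] in the named case, $\pi[\bar q]$ is alive for every pattern $\bar q$ that $\bar b$ weakly fits.
\end{enumerate}
This is a table. Indeed, for $\bar a\in R$ the tuple $e(\bar a)$ extends to a solution of some branch $\pi$. Hence it is an instance of $\bar p_\pi$, which gives (a). If its named sketches weakly fit $\bar q$, then it is an instance of $\bar q$. So $\pi[\bar q]$ is satisfiable, which gives (b).

Let the atoms of $I$ have arguments $\bar x_1,\dots,\bar x_m$. Suppose an assignment $\nu$ puts the types of all these tuples in the table, and let $\pi_j$ be a branch that justifies this for the $j$-th atom. Form the equations $\bar x_j\equiv\bar p_{\pi_j}$, renaming the patterns apart. Treat each element $a$ occurring in $I$ as a variable with one more equation $a\equiv e(a)$; note that $\nu(a)$ fits $e(a)$. There are only finitely many choices of $\pi_1,\dots,\pi_m$, so for large $d$ Lemma~\ref{lem:gluing} applies to all of them. We obtain an MGU $\theta$ such that $\nu(\bar x_j)$ weakly fits $\bar q_j=\bar x_j\theta$ for all~$j$.

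Since $\bar q_j$ is an instance of $\bar p_{\pi_j}$, the unifications of $\pi_j[\bar q_j]$ have a solution that fixes the variables of $\bar q_j$. Their MGU therefore only renames these variables, and we may choose an MGU $\tau_j$ that binds local variables only. It is a witness for $\pi_j[\bar q_j]$: this is trivial for a core program, and follows from (b) otherwise. Different atoms have disjoint local variables, so the $\tau_j$ combine into one substitution $\tau$. Applying $\theta$ to the variables of $I$, and then $\tau$, gives a witness for the $n$-branch of $g_I$ composed of $\pi_1,\dots,\pi_m$. This contradicts the choice of $n$.

For computable $e$, the numbers $n$ and $d$ can be found by search, since all the conditions involved are decidable. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, necessity]
For a complete library, the unsolvable instances are exactly those whose goals fail finitely. We enumerate them and apply Theorem~\ref{thm:local}. This proves necessity in (2) and, for arbitrary passive constraints, in (3).

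For a complete solver the unsolvable instances are r.e.\ in the same way, by Lemma~\ref{lem:trace}. The solvable ones are always r.e., which proves necessity in (4).

For (1), let the \emph{shape} $s_I(\bar y)$ be the linear term obtained from $\code I$ by putting a separate variable in each argument place. Let $Q$ be the Cartesian product of the relations in the atoms of $I$, and define $Q^o=\lambda\,\bar y\,.\,\rel{solve}\,s_I(\bar y)$. Then $e(Q)\subseteq\sembr{Q^o}$. If $I$ is unsolvable, Theorem~\ref{thm:local} for the domain $(A;Q)$ computes a finite view $h$ that refutes the single atom $Q(\bar x_1,\dots,\bar x_m)$. Types in a finite view are just tuples of colors, so an $h$-plausible assignment for $I$ would be $h$-plausible for this atom. Hence $h$ refutes~$I$. \qed
\end{proof}

\subsection{From Views to Programs}

For the converse we let a relation pass its arguments through an infinite sequence of redundant tests. A \emph{filter} for $S\subseteq\D^k$ is a goal $\varphi(x_1,\dots,x_k)$ that has no calls, has no constraints except disequality, and is satisfied by all tuples of $S$.

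\begin{lemma}[Sieve]
\label{lem:sieve}
Every r.e.\ relation $S\subseteq\D^k$ with a computable sequence of filters $\varphi_0,\varphi_1,\dots$ has a definition with $\sembr{S^o}=S$, which is core if all the filters are, and which has the following properties.
\begin{enumerate}
\item If $\varphi_n(\bar t)$ is unsatisfiable for some $n$, then the trace of $S^o\,\bar t$ is finite and has no answers.
\item Let $S^o_1,\dots,S^o_m$ be defined in this way from sequences $\varphi^1,\dots,\varphi^m$. If $\bigwedge_j\varphi^j_n(\bar t_j)$ is unsatisfiable for some $n$, then $\bigwedge_j S^o_j\,\bar t_j$ fails finitely.
\end{enumerate}
\end{lemma}

At stage $n$ the definition checks $\varphi_n$, and then either returns a tuple of $S$ found so far or moves to stage $n+1$. The details are in Appendix~\ref{app:sieve}. The lemma has an immediate consequence for single calls under a fixed representation.

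\begin{lemma}
\label{lem:single}
Let $S\subseteq\D^k$ be r.e., and let $P$ be an r.e.\ set of patterns that have no instances in $S$. Then $S$ has a definition with disequality such that the trace of $S^o\,\bar q$ is finite and has no answers for every $\bar q\in P$. If all patterns in $P$ are linear, there is a core definition with this property.
\end{lemma}

\begin{proof}
It suffices to write ``$\bar x$ is not an instance of $\bar q$'' as a filter. For linear $\bar q$ this says that $\bar x$ agrees with $\bar q$ above some position and has a different constructor there. As there are finitely many constructors, this is a finite disjunction of unifications~\cite{LMar}. In general, let $\bar q'$ be obtained by making all variable occurrences in $\bar q$ distinct. Then either $\bar x$ is not an instance of $\bar q'$, or $\bar x\equiv\bar q'$ and two copies of the same variable are unequal. \qed
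\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, sufficiency]
For (4), represent elements by numerals and apply Lemma~\ref{lem:single} to the intended denotation of $\rel{solve}$ and the terms $\code I$ for unsolvable $I$.

For (1)--(3), if there are no unsolvable instances, we use trivially true filters. Otherwise let $I_0,I_1,\dots$ enumerate the unsolvable instances, with views $h_0,h_1,\dots$. Take colors to be numbers, and write a point $b$ as the list $\code b$ of the numerals for its color and names. Recalling that $A$ is identified with $\N$, put
\[
e(a)=[\,\code{h_0(a)},\dots,\code{h_a(a)}\,].
\]
This map is computable, and it is injective because the lengths differ. Only finitely many elements are too short to list their $n$-th view, so that view can be read by a goal without calls:
\begin{align*}
\mathit{get}_n(x,y)\;=\;{}&\bigl(\fresh y_0\dots y_{n-1}\,z\,.\;x\equiv[y_0,\dots,y_{n-1},y\mid z]\bigr)\\
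&\vee\;\textstyle\bigvee_{a<n}\bigl(x\equiv e(a)\wedge y\equiv\code{h_n(a)}\bigr).
\end{align*}
This goal defines a partial \emph{function} on $\D$, which maps $e(a)$ to $\code{h_n(a)}$ for all $a$.

In cases (2) and (3), let the $n$-th filter for $e(R)$ be
\[
\fresh \bar y\,.\;\textstyle\bigwedge_i\mathit{get}_n(x_i,y_i)\;\wedge\;\bigvee_{\kappa}\kappa(\bar y).
\]
Here $\kappa$ ranges over the types for $R$ in the $n$-th table. The goal $\kappa(\bar y)$ says that each $y_i$ is a list of the prescribed color and $r$ further terms, and that these terms are equal or unequal as $\kappa$ prescribes. For finite views it is a core goal.

Suppose the $n$-th filters for the atoms of $I_n$ had a common solution. Then $\mathit{get}_n$ would give each variable of $I_n$ one color and one list of terms in place of names. Replace these finitely many terms by numbers injectively, sending numerals to their values. The result is an assignment of points allowed by the $n$-th table, which is impossible. By Lemma~\ref{lem:sieve}(2), the goal $g_{I_n}$ fails finitely.

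In case (1), call a coloring $\bar c$ of the argument places of $I_n$ \emph{inconsistent} if it gives different colors to two occurrences of a variable, or gives an occurrence of an element $a$ a color other than $h_n(a)$. Let $\varphi_n(x)$ be the core goal
\[
(x\text{ is not an instance of }s_{I_n})\;\vee\;\fresh\bar y\,.\;x\equiv s_{I_n}(\bar y)\wedge\textstyle\bigvee_{\bar c}\bigwedge_i\mathit{get}_n(y_i,\code{c_i}),
\]
where $\bar c$ ranges over the inconsistent colorings. The colors of a true variable-free instance of this shape are inconsistent, because $h_n$ refutes $I_n$. So $\varphi_n$ is a filter for the intended denotation of $\rel{solve}$. As $\mathit{get}_n$ is a function, $\varphi_n(\code{I_n})$ is unsatisfiable, and Lemma~\ref{lem:sieve}(1) applies. \qed
\end{proof}

\section{Applications}
\label{applications}

To show that a query cannot be made to fail finitely, it now suffices to find a plausible assignment in every view. In this section we do so for several standard domains, and then classify the extensions of integer addition.

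\subsection{Numbers and Lists}

The arithmetic relations of~\cite{Arith} come with a termination guarantee for arguments that share no variables. Our first application shows that no core program can drop this restriction, even for a single addition.

\begin{corollary}
\label{cor:schur}
Let $e$ be any injection of $\N$ or $\Z$ into $\D$, and let a core program define $\rel{plus}$ as the image of the graph of addition. Then every search tree for $\rel{plus}\,x\,x\,x$ is infinite, and so is its trace.
\end{corollary}

\begin{proof}
The only solution is $x=e(0)$. As in Lemma~\ref{lem:single}, define $\rel{nonzero}\,x$ by a core goal without calls, saying that $x$ is not $e(0)$. A finite tree for $\rel{plus}\,x\,x\,x$ would extend to a failed tree for $\rel{plus}\,x\,x\,x\wedge\rel{nonzero}\,x$. By Theorem~\ref{thm:local}, a finite view $h$ would then refute $x+x=x\wedge x\ne0$, where $x\neq 0$ is a unary relation. But by Schur's theorem~\cite{Schur}, every finite coloring of the positive integers gives the same color to some $a$, $b$ and $a+b$. The assignment $x\mapsto a$ is $h$-plausible. \qed
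\end{proof}

For views with names we need a stronger tool. For nonempty finite sets $P,Q\subset\N$, write $P<Q$ if $\max P<\min Q$. The Milliken--Taylor theorem~\cite{Milliken,ATaylor} states that for every finite coloring of the pairs $P<Q$ there are sets $P_1<P_2<\cdots$ such that all pairs $P<Q$ of finite unions of the $P_i$ have the same color.

\begin{lemma}[Insertion]
\label{lem:insertion}
Let $h$ be a view of a semigroup and $a_0,a_1,\dots$ a sequence of its elements. There are $x,t,y$, each a product of a nonempty finite subsequence, such that $h(x,y,xty)$ and $h(x,y,xy)$ have the same type.
\end{lemma}

\begin{proof}
Let $a_P$ be the product of the $a_i$, $i\in P$, in increasing order. Color $P<Q$ by the type of $h(a_P,a_Q,a_Pa_Q)$, and take $x=a_{P_1}$, $t=a_{P_2}$, $y=a_{P_3}$ from the Milliken--Taylor theorem. Then the images of $(x,y,xy)$, $(x,ty,xty)$ and $(xt,y,xty)$ have the same type. Hence $h(x,xty)$ has the type of $h(x,xy)$, and $h(y,xty)$ has the type of $h(y,xy)$. The type of a triple is determined by the types of its three pairs. \qed
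\end{proof}

Writing the operation additively, consider the instance
\[
Z_0(t)\;=\;(x+y=z\;\wedge\;x+t=w\;\wedge\;w+y=z).
\]
For numbers and lists it forces $t$ to be the neutral element. However, the values from Lemma~\ref{lem:insertion}, with $w=x+t$ and $z=x+t+y$, form an $h$-plausible assignment.

\begin{corollary}
\label{cor:lists}
In no library, with any passive constraints, does the goal of any of the following unsolvable instances fail finitely:
\begin{enumerate}
\item $Z_0(t)\wedge 1+s=t$ over $(\N;+)$;
\item the same instance over lists with concatenation, where $1$ is a one-element list;
\item $x<y\wedge y<x$ over $(\N;<)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:local}, it suffices to find a plausible assignment in an arbitrary view $h$. For (1) and (2), apply Lemma~\ref{lem:insertion} with all $a_i=1$.

For (3), Ramsey's theorem gives $a_0<a_1<a_2<a_3$ such that all pairs $h(a_i,a_j)$ with $i<j$ have the same type. In particular, the points $h(a_1)$ and $h(a_2)$ have the same type. Write $k(a)$ for the $k$-th name of $h(a)$. If $k(a_1)=l(a_2)$, then $k(a_2)=l(a_3)=k(a_0)=l(a_1)$. So $h(a_2,a_1)$ has the type of $h(a_1,a_2)$, and $x\mapsto a_1$, $y\mapsto a_2$ is plausible. \qed
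\end{proof}

Thus $(\N;<)$ has no complete library, while by Theorem~\ref{thm:main}(4) it has a complete solver with disequality. Similarly, $(\N;\ne)$ has a complete library with disequality, given by the view that uses each number as its own name. It has no complete core solver or library, since every finite view gives two numbers the same color and so does not refute $x\ne x$.

\subsection{Domains with a Group Operation}

Let $G$ be an abelian group. A \emph{Bohr set} is a set of the form
\[
U=\{g\in G\mid \|\gamma_i(g)\|<\varepsilon\text{ for }i=1,\dots,l\},
\]
where $\gamma_i:G\to\mathbb R/\Z$ are homomorphisms, $\varepsilon>0$, and $\|\cdot\|$ is the distance to $0$. An instance over $G$ is \emph{approximately solvable} if for every Bohr set $U$ there is an assignment that puts the arguments of each $k$-ary atom $R(\bar x)$ in $R+U^k$. The next theorem says that, once the group operation is available, the local-global principle can be tested on homomorphisms to the circle alone.

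\begin{theorem}
\label{thm:bohr}
Let $\A$ be a domain on an abelian group $G$ whose relations include the graph of addition. The following are equivalent:
\begin{enumerate}
\item every unsolvable instance is refuted by a finite view;
\item every unsolvable instance is refuted by a view;
\item every approximately solvable instance is solvable.
\end{enumerate}
They hold if $\A$ has a complete core solver, or a complete library with passive constraints.
\end{theorem}

\begin{proof}
The last claim follows from Theorem~\ref{thm:main}, and (1) trivially implies (2).

Assume (3), and let $I$ be unsolvable. Take a Bohr set $U$ for which $I$ has no approximate solution. Cut the circle into finitely many arcs shorter than $\varepsilon$, and color $g$ by the arcs that contain $\gamma_1(g),\dots,\gamma_l(g)$. Elements of the same color differ by an element of $U$, so a plausible assignment would be an approximate solution. This proves (1).

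Assume (2), and let $I$ be approximately solvable. Let $Z(t)$ be the instance
\[
\textstyle\bigwedge_{i=1}^4 Z_0(t_i)\;\wedge\; t_1+t_2=s\;\wedge\; t_3+t_4=s'\;\wedge\; t+s'=s,
\]
where all auxiliary variables are new at each use. It can be satisfied exactly when $t=0$. Obtain $I'$ from $I$ by replacing each atom $R(x_1,\dots,x_k)$ with
\[
R(x'_1,\dots,x'_k)\;\wedge\;\textstyle\bigwedge_i\bigl(x'_i+t'_i=x_i\;\wedge\;Z(t'_i)\bigr),
\]
for new variables $x'_i,t'_i$. Then $I'$ is solvable iff $I$ is. By (2), it remains to show that no view $h$ refutes $I'$.

Let $E$ be the set of values that $t$ takes in $h$-plausible assignments for $Z_0(t)$. We claim that finitely many translates of $E$ cover $G$. Otherwise every finite set has a translate disjoint from $E$. We could then choose $a_0,a_1,\dots$ so that $a_n+X_n$ misses $E$, where $X_n$ is the set of all subset sums of $a_0,\dots,a_{n-1}$, including $0$. No sum of a nonempty finite subsequence would be in $E$, contrary to Lemma~\ref{lem:insertion}.

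The Bogolyubov--F{\o}lner theorem~\cite{Folner} states that if finitely many translates of $E$ cover an abelian group, then $E+E-E-E$ contains a Bohr set $U$. Hence every $t\in U$ extends to a plausible assignment for $Z(t)$. An approximate solution of $I$ for this $U$ therefore extends to a plausible assignment for $I'$. \qed
\end{proof}

\subsection{Integer Arithmetic}

For relations definable in Presburger arithmetic, that is, first-order definable in $(\Z;+,<)$, we obtain a full classification.

\begin{theorem}[Dichotomy]
\label{thm:presburger}
Let $\A=(\Z;+,R_1,\dots,R_s)$, where each $R_i\subseteq\Z^{k_i}$ is Presburger-definable. The following are equivalent:
\begin{enumerate}
\item $\A$ has a complete core library;
\item $\A$ has a complete core solver;
\item $\A$ has a complete library with some passive constraints;
\item each $R_i$ is a finite union of cosets of subgroups of $\Z^{k_i}$.
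\end{enumerate}
\end{theorem}

\begin{proof}
Condition (1) implies (3) trivially and (2) by Theorem~\ref{thm:main}.

Assume (2) or (3). By Theorem~\ref{thm:bohr}, approximately solvable instances are solvable. A Presburger-definable $R\subseteq\Z^k$ is a finite union of sets $b+\N p_1+\dots+\N p_l$ with $b,p_j\in\Z^k$ (apply~\cite{GS} in each orthant). For one of these sets, take any $a\in b+\Z p_1+\dots+\Z p_l$, and put $p=p_1+\dots+p_l$. Then $a+np\in R$ for all large $n$. By Dirichlet's simultaneous approximation theorem, for every Bohr set $U$ there are arbitrarily large $n$ with $-np\in U^k$. So the variable-free instance $R(a)$ is approximately solvable, and $a\in R$. Thus $R$ is the union of the cosets $b+\Z p_1+\dots+\Z p_l$, which proves (4).

Assume (4). Then an instance is a finite disjunction of systems of linear equations, with extra variables for the generators of the subgroups. By the Smith normal form, a system with no integer solution has no solution modulo some number. So an unsolvable instance is refuted by reduction modulo a common multiple $m$ of these numbers, with the reductions of the relations as the table. These tables are computable, and we can search through all pairs $(I,m)$. Theorem~\ref{thm:main}(2) gives (1). \qed
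\end{proof}

For example, the relation $|x|=|y|$ can be added to integer addition, while $x\ge0$ and $x\ne0$ cannot. The positive side of the characterization is not confined to linear algebra.

\begin{proposition}
\label{prop:squarefree}
The integers with addition and the predicate ``$x$ is squarefree'' have a complete core library and a complete core solver.
\end{proposition}

Here too the reductions modulo $m$ suffice. The proof is in Appendix~\ref{app:squarefree}.

\section{Related Work}

Our starting point is the semantics of Rozplokhas, Vyatkin and Boulytchev~\cite{RVB}. The closest predecessor of our results is the relational arithmetic of Kiselyov, Byrd, Friedman and Shan~\cite{Arith}, also presented in Byrd's thesis~\cite{Byrd}. They construct particular programs, for particular representations, and prove termination for single calls without shared variables. As far as finite failure is concerned, Lemma~\ref{lem:single} gives such a program for every r.e.\ relation whose unsolvable linear queries are r.e. Theorem~\ref{thm:main} describes what happens when variables are shared.

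The divergence test of Rozplokhas and Boulytchev~\cite{DivTest} and the fair conjunction of Lozov and Boulytchev~\cite{Fair} improve termination by changing the order of conjuncts. Lassez and Maher~\cite{LM} showed that fair selection achieves all the finite failure that a given program allows. We ask instead what can be achieved by any program for a given domain. Our negative results apply to every selection strategy. They do not apply to tabling, or to constraints that interact in the store, such as disjoint type constraints or the rules of chrKanren~\cite{chrKanren}.

Bruynooghe et al.~\cite{Bruynooghe} use finite pre-interpretations to prove that queries have no answers. Hobby~\cite{Hobby} proved that two non-unifiable terms take different values everywhere in some finite algebra. The unifiability claim of Lemma~\ref{lem:gluing} is a variant of his theorem, and the core case of Theorem~\ref{thm:local} could be derived from it. Our proof uses the standard description of unification by an equivalence closure~\cite{BS}. We have not found the extension to passive constraints, the converse construction, or the resulting characterization in earlier work.

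Finite homomorphic images of infinite structures are an old subject. Walter Taylor~\cite{WTaylor} related generalized chromatic numbers to compact topological structures, and refutation by finite views is a condition of the same kind. Such images also appear in the complexity theory of constraint satisfaction~\cite{Barto,GuzmanPro}. Views with names take values in structures definable from equality alone, as in the theory of sets with atoms~\cite{Klin}. The proof of Corollary~\ref{cor:lists}(3) is the usual argument that equality cannot define an infinite order.

\section{Conclusion and Future Work}

We have shown that a constraint domain has a refutationally complete implementation in core \mk{} exactly when it satisfies an effective local-global principle for finite colorings. For libraries with disequality the principle involves names as well, and other passive constraints add nothing. For order, natural addition and list concatenation, no choice of representation, program or selection strategy gives a complete library.

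The programs we construct establish existence and are not meant to be efficient, and the proofs have not been mechanized. The guarantees of Theorem~\ref{thm:main} concern arguments that are variables or fully represented elements, so it is natural to ask about partially instantiated ones. We do not know whether every domain with a complete core solver has a complete core library; the two conditions differ only in whether tables can be computed. It would also be interesting to find the corresponding principles for tabling and for interacting constraints.

\appendix

\section{Details of Proofs}

\subsection{Proof of the Gluing Lemma}
\label{app:gluing}

An \emph{address} is a pair $\alpha=(x,u)$ of a variable from some $\bar x_j$ and a path. We write $\alpha w$ for $(x,uw)$. A position $u$ in the $i$-th term of $\bar p_j$ has the address $(x,u)$, where $x$ is the $i$-th variable of $\bar x_j$. If a position holds a constructor, we \emph{label} its address with that constructor. If two positions with addresses $\alpha$ and $\beta$ hold the same variable, we \emph{link} $\alpha w$ and $\beta w$ for every path $w$. Let $\approx$ be the equivalence generated by the links. Then $\alpha\approx\beta$ implies $\alpha w\approx\beta w$, and only finitely many addresses are labeled. None of this depends on $d$ or $\nu$.

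Let $\nu$ be as in the lemma. For $\alpha=(x,u)$ with $|u|\le d$, let $\nu(\alpha)$ be the entry of $\nu(x)$ at $u$. By the definition of fitting, $\nu(\alpha)$ has the constructor that labels $\alpha$, if any, and linked addresses of length at most $d$ have equal entries. Each equivalence is witnessed by a finite chain of links. Therefore:
\begin{quote}
$(*)$ if $\alpha\approx\beta$, then for all sufficiently large $d$ and every such $\nu$ we have $\nu(\alpha)=\nu(\beta)$.
\end{quote}

Suppose some class contains two different labels. Then by $(*)$ no $\nu$ exists for large $d$. Next suppose that $\alpha\approx\alpha v$ for a labeled $\alpha$ and a nonempty $v$. For large $d$ the entries $\nu(\alpha)$ and $\nu(\alpha v)$ would be equal and different from $\bot$, although their $v$-bits must differ. Again no $\nu$ exists. In these two cases the lemma holds vacuously.

In the remaining case we construct the MGU. If the class of $\alpha$ has a label $C$ of arity $k$, put $t_\alpha=C(t_{\alpha1},\dots,t_{\alpha k})$. Otherwise let $t_\alpha$ be a new variable $z_{[\alpha]}$, one for each class. The tree $t_\alpha$ depends only on the class of $\alpha$. It is finite: an infinite branch would visit some labeled class twice, and this would give $\beta\approx\beta v$ for a labeled $\beta$ and a nonempty $v$.

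Let $\theta$ map each variable $x$ of the $\bar x_j$ to $t_{(x,\epsilon)}$, and each pattern variable to $t_\alpha$, where $\alpha$ is the address of any of its occurrences. By induction on subterms, $\theta$ maps the subterm of a pattern at address $\alpha$ to $t_\alpha$. So $\theta$ is a unifier.

To see that it is most general, let $\sigma$ be any unifier. Call $(x\sigma)|_u$ the \emph{value} of $(x,u)$, if this subterm exists. Linked addresses, and hence equivalent ones, have the same value or both have none. A labeled address has a value with that label as its root. Thus replacing each $z_{[\alpha]}$ by the value of $\alpha$ turns $\theta$ into $\sigma$ on the variables of the equations.

Finally, if $x\theta$ has a constructor $C$ at $u$, then $(x,u)$ is equivalent to an address labeled $C$. If $(x\theta)|_u$ and $(x'\theta)|_{u'}$ are the same variable, then $(x,u)\approx(x',u')$. The patterns $\bar x_j\theta$ give finitely many such equivalences. Applying $(*)$ to all of them shows that $\nu(\bar x_j)$ weakly fits $\bar x_j\theta$ for large $d$. \qed

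\subsection{Proof of the Sieve Lemma}
\label{app:sieve}

Let $\psi_n(\bar x)$ be the disjunction of the goals $\bar x\equiv\bar s$ over the tuples $\bar s$ found in the first $n$ steps of an enumeration of $S$. An empty disjunction is written as a failing unification. We move all $\mathbf{fresh}$ binders in $\varphi_n$ and $\psi_n$ to the front, number the variables, and encode the resulting syntax trees as ground terms. We need two standard auxiliary relations.

The relation $\rel{stage}\,n\,f\,p$ computes the codes $f$ and $p$ of $\varphi_n$ and $\psi_n$ from the numeral $n$. It simulates a deterministic Turing machine by tail recursion on configurations, with one disjunct for each instruction~\cite{Tarnlund}. On a ground configuration just one disjunct survives its initial unification. So for a numeral $n$ and new variables $f,p$, the leftmost tree is finite and has one success.

The relation $\rel{test}\,f\,x$ interprets a code. It creates a list with a new variable for each variable of the coded goal, and unifies the first $k$ of them with the elements of the list $x$. It then traverses the code, rebuilds the terms from this list, and executes each $\wedge$, $\vee$, $\equiv$ and $\not\equiv$ by the same construct. The case of $\not\equiv$ is left out if the filters are core. All recursion is on parts of $f$. So for a ground code the leftmost tree is finite, from any store, and the solutions are those of the coded goal.

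We define
\begin{align*}
\rel{sieve}&=\lambda\,n\,x\,.\;\fresh f\,p\,.\;\rel{stage}\,n\,f\,p\;\wedge\;\rel{test}\,f\,x\\
&\hspace{7em}\wedge\;\bigl(\rel{test}\,p\,x\;\vee\;\rel{sieve}\;\mathtt{Cons}(\mathtt{Nil},n)\;x\bigr),\\
S^o&=\lambda\,x_1\dots x_k\,.\;\rel{sieve}\;\mathtt{Nil}\;[x_1,\dots,x_k].
\end{align*}
A tuple is in $\sembr{S^o}$ iff it satisfies $\varphi_0,\dots,\varphi_n$ and $\psi_n$ for some $n$. As every filter holds on $S$, this means that $\sembr{S^o}=S$.

Fix $n$. Evaluate a call $S^o\,\bar t$ from any store with the leftmost rule, and suspend it on each path once it has returned or has passed the test of $\varphi_n$. This part of the tree is finite. At each suspended node, every solution of the store satisfies $\varphi_n(\bar t)$. Indeed, either this filter has just been passed, or $\bar t$ has been unified with a tuple of $S$.

Live stores of unifications and disequalities are satisfiable. So under the assumption of (1) there are no suspended nodes, the leftmost tree is failed, and Lemma~\ref{lem:trace} applies. For (2), evaluate the $m$ calls in this way one after another. The resulting tree is finite. A node at which all the calls were suspended would have a satisfiable store that implies $\bigwedge_j\varphi_n^j(\bar t_j)$. There is no such node, so the tree is failed. \qed

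\subsection{Proof of Proposition~\ref{prop:squarefree}}
\label{app:squarefree}

We use reduction modulo $m$ as the view. The table for addition is addition modulo $m$. The table for squarefreeness consists of the residues that are not divisible by $p^2$ for any prime $p$ with $p^2\mid m$. These tables are computable. By Theorem~\ref{thm:main}, it suffices to show that an instance refuted for no $m$ is solvable.

The linear equations of such an instance are solvable modulo every $m$, and hence in integers. Parametrize their integer solutions affinely by $\bar y\in\Z^r$. The arguments of the squarefreeness atoms become affine forms $L_1(\bar y),\dots,L_l(\bar y)$. By the Smith normal form, for each prime $p$ and large $k$, every solution of the equations modulo $p^k$ is congruent modulo $p^2$ to an integer solution. So for each $p$ some $\bar y$ is \emph{good for $p$}, meaning that $p^2$ divides no $L_i(\bar y)$. In particular the constant forms are squarefree, and we discard them. If no forms remain, we are done.

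Otherwise we use the classical sieve for squarefree values (cf.~\cite{Mirsky}). The proportion $\beta_p$ of residues $\bar y$ modulo $p^2$ that are not good for $p$ is less than $1$. It is at most $l/p^2$ once $p$ exceeds the absolute values of all coefficients. Hence $c=\prod_p(1-\beta_p)>0$. Fix an integer $M>l/c$ that also exceeds these absolute values. By the Chinese remainder theorem, at least $(c-o(1))N^r$ points of $\{1,\dots,N\}^r$ are good for all $p\le M$.

Some form vanishes at only $O(N^{r-1})$ of these points. At the others, a prime whose square divides a form is at most $C\sqrt N$ for a constant $C$. The number of such points that are not good for some $p>M$ is at most
\[
l\sum_{M<p\le C\sqrt N}\Bigl(\frac N{p^2}+1\Bigr)N^{r-1}\;\le\;\Bigl(\frac lM+o(1)\Bigr)N^r .
\]
Since $l/M<c$, for large $N$ some point is good for all primes, and it solves the instance. \qed

\end{document}
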